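# RATE-OPTIMAL ESTIMATION OF THE NUMBER OF LOCAL OPTIMA FOR GAMMA BASIN SIZES OF UNKNOWN SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garnier and Kallel proposed to estimate the number $N$ of local optima of a landscape from $M$ randomly started local searches, assuming that the basin sizes are normalized Gamma variables of unknown shape $\gamma$. We determine the accuracy that can be reached in their model. Let $k$ and $u$ be the expected numbers of detected and missed optima. A closed-form estimator has an error of order at most $\sigma=\sqrt u\,(N/k)^{3/2}$ once $k/N^{2/3}$ is large, with constants independent of $N$, $M$ and $\gamma$. Among methods that only observe which searches end at the same optimum, this order is locally minimax for $12\le\sigma\le N$, and uniformly consistent estimation is impossible if $k=O(N^{2/3})$. The estimator also attains the exact minimax constant in a sparse regime and in a saturated regime.

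A stopping rule is then derived. When $N$ and $N\gamma$ tend to infinity, it detects all the optima with a prescribed limiting probability, at the sample size one would choose if $N$ and $\gamma$ were known.

**Key words.** Local search, attraction basins, number of species, Dirichlet distribution, minimax estimation, stopping rule

**AMS subject classifications.** 62F12, 62C20, 60C05, 90C27

## 1. Introduction

Restarting a local search from random points is a basic way to explore a combinatorial landscape. Each run ends at the optimum whose attraction basin contains the starting point. The repetitions among the outputs therefore carry information on the optima that have not been seen.

Garnier and Kallel [7] studied this situation when the basin sizes are normalized Gamma variables of shape $\gamma$. For $\gamma=1$ and $\gamma=\infty$ they found the number of starts that detects all $N$ optima with a given probability [7, Corollaries 4.2 and 4.3]. Their central result [7, Proposition 5.1] gives the expected number of optima reached exactly $j$ times in $M$ starts, and its asymptotics for $M$ proportional to $N$. From it they derive an estimator of $N$, whose accuracy is assessed by simulation. The present paper passes from these mean values to error bounds that are uniform in $N$, $M$ and $\gamma$, together with matching lower bounds.

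The model goes back to Fisher's work on species abundance [6]. Its parameters were estimated by Keener, Rothman and Starr [13] and by Huillet and Paroissin [11], which are the closest works to ours besides [7]. Explicit estimators for the Gamma–Poisson version are due to Chao and Bunge [3] and Chiu [4]. The classical theory of Sanathanan [18] gives asymptotic normality at rate $\sqrt N$ for independent counts with a fixed law, which corresponds to fixed $\gamma$ and $M/N$. Recent likelihood theory for Ewens–Pitman partitions [1, 14] concerns the part of that family with infinitely many classes.

Without a parametric model, if all classes have mass at least $1/n$, an error equal to a small fixed fraction of $n$ requires of order $n/\ln n$ samples, and that many suffice [19, 20]. Lower bounds of this type rest on matching collision probabilities, an idea of Raskhodnikova, Ron, Shpilka and Smith [17] which we also use. To our knowledge, the minimax accuracy in the model of [7] with unknown shape has not been determined when $M/N$ or $\gamma$ may tend to zero or infinity.

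We consider the two problems of [7].

- *Inverse problem* (Section 5): how accurately can $N$ be estimated when $\gamma$ is unknown? Propositions 5.2 and 5.3 answer this question and form the main result.

- *Direct problem* (Sections 4 and 6.2): how many starts detect all the optima? For known parameters, limit laws are given in [7] and by Holst [10]. Stopping rules for an unknown number of classes appear in [2, 5, 11]. We prove that, as $N$ and $N\gamma$ tend to infinity, a data-driven rule reproduces both the sample size and the success probability of the known-parameter solution.

Sections 2 and 3 describe the estimator and the results. Section 4 contains the moment estimates, Section 5 the upper and lower bounds, and Section 6 the consequences for the design of a search.

## 2. Notations and Definitions

The search space is partitioned into $N\ge2$ attraction basins of relative sizes $\alpha_1,\dots,\alpha_N$. Given these sizes, the starts fall independently, in basin $j$ with probability $\alpha_j$.

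**Definition 2.1.** *Under $H^\gamma$, $0<\gamma<\infty$, we have $\alpha_j=Z_j/\sum_iZ_i$, where the $Z_i$ are independent and identically distributed Gamma variables of shape $\gamma$. Under $H^\infty$ we have $\alpha_j=1/N$. The probability $\mathbb P=\mathbb P_{N,\gamma}$ refers to both the sizes and the starts.*

Formulas are read as limits when $\gamma=\infty$. Let $n_j(m)$ be the number of the first $m$ starts that fall in basin $j$, and let $n_j=n_j(M)$. The starts form a Pólya urn:
$$\mathbb P(\text{start } m+1 \text{ falls in basin } j\mid \text{past})=\frac{\gamma+n_j(m)}{N\gamma+m}.\tag{1}$$

Let $K_m$ be the number of optima detected by $m$ starts, and $U_m=N-K_m$. Their means are $k_m$ and $u_m$. We set
$$k=k_M,\qquad u=u_M,\qquad L_m=\ln\frac N{u_m},\qquad R=\frac{k^{3/2}}N,\qquad \sigma=\sqrt u\Big(\frac Nk\Big)^{3/2}.$$
Note that $\sigma\le N/R$. The following parameters are convenient:
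$$\tau=\frac1{N\gamma+1},\qquad g=\frac{\gamma}{N\gamma+1},\qquad q=\tau+g,\qquad p_m=\frac{\gamma}{N\gamma+m},$$
$$h(x)=\int_0^x\frac{g\,dy}{1+\tau y}=\gamma\ln(1+\tau x).$$
We have $g,p_m\le 1/N\le q$. With $(n)_r=n(n-1)\cdots(n-r+1)$, put $S_r=\sum_j(n_j)_r$ and $Q_r=S_r/(M)_r$. Thus $Q_2$ and $Q_3$ are the proportions of pairs and triples of starts that lead to a single optimum.

An *estimator* is a possibly randomized function of the partition of $\{1,\dots,M\}$ according to the optimum reached. The letter $C$ denotes absolute constants. In asymptotic statements all of $N$, $\gamma$ and $M$ may vary.

**Adaptive Removal Estimator.**

*Input:* the results of $M\ge3$ local searches.

*Algorithm:*

- Compute $\hat\tau=\max\{K_M^{-2},\,Q_3/Q_2-Q_2\}$, with $0/0=0$. Since $Q_3\le Q_2$, we have $N^{-2}\le\hat\tau\le1$.
- Set $\varphi(x)=x/(1+\sqrt{1+\hat\tau x})$ and $\hat m=\lfloor\varphi(M)\rfloor$, so that $1\le\hat m\le M/2$.

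*Output:*
$$\hat N=\frac{K_{\hat m}^2}{2K_{\hat m}-K_M}=K_M+\frac{(K_M-K_{\hat m})^2}{2K_{\hat m}-K_M},\tag{2}$$
with $\hat N=\infty$ if the denominator is not positive.

**Remarks.**

1. Formula (2) is the two-sample removal estimator of Moran [16] and Zippin [21], in which the two samples have equal effort. The new ingredient is the splitting time $\hat m$. We shall see that $u_m\approx N(1+\tau m)^{-\gamma}$. Hence $N,u_m,u_M$ are nearly in geometric progression when $(1+\tau m)^2=1+\tau M$, whatever the exponent $\gamma$.

2. The data used in [7] are the numbers $\beta_i$ of optima reached exactly $i$ times. Given these numbers, the order of the starts is uniformly random and can be simulated. Our results therefore apply to these data as well.

## 3. Summary of the results

*Accuracy.* For all $N\ge2$, $M\ge3$, $\gamma\in(0,\infty]$ and $t>0$, Proposition 5.2 gives
$$\mathbb P\big(|\hat N-N|>t\sigma\big)\le C\big(t^{-2}+R^{-1}\big).$$
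Conversely, if $12\le\sigma\le N$, every estimator errs by at least $\sigma/48$ with probability at least $0.3$, either at $(N,\gamma)$ or at a neighboring parameter (Corollary 5.4). The shape thus affects the optimal order only through $k$.

*Threshold.* The estimator is consistent when $k\gg N^{2/3}$. When $k=O(N^{2/3})$, no estimator can reliably distinguish $N$ from an arbitrarily larger number. If $\gamma N^{1/3}$ is bounded away from zero, the threshold is $M\gg N^{2/3}$.

*Exact constants.* Assume $R\to\infty$. The optimal asymptotic variance is
$$6\,\frac{\gamma+2}{\gamma+1}\,\frac{N^4}{M^3}\quad\text{if } Mq\to0,\qquad\qquad u\quad\text{if }1\ll u\ll N.$$
The estimator (2) is locally asymptotically minimax in both cases (Proposition 5.5). For $\gamma$ bounded away from zero, the condition $Mq\to0$ means $M\ll N$.

*Detection of all optima.* Fix $\delta>0$ and stop as soon as $\hat N-K_M\le\delta$. If $N\to\infty$ and $N\gamma\to\infty$, all the optima are detected with probability tending to $e^{-\delta}$ (Proposition 6.1). With $\delta=1/a$, the rule stops after about $aN^2$ starts when $\gamma=1$, and $N(\ln N+\ln a)$ when $\gamma=\infty$. These are the sample sizes obtained in [7] for known parameters.

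## 4. Direct problem

We begin with the number of missed basins.

**Proposition 4.1.** *We have $u_m=N\prod_{l=0}^{m-1}(1-p_l)$, and $U_m/u_m$ is a martingale. Moreover*
$$0\le L_m-h(m)\le \frac{h(m)+3}N,\tag{3}$$
$$u_m-\frac{u_m^2(1+4L_m)}N\le \operatorname{Var}U_m\le\frac{u_mk_m}N,\tag{4}$$
$$\mathbb E\frac1{U_m+1}\le\frac1{u_m},\qquad \mathbb E\frac{K_m^2}{U_m+1}\le\frac{k_m^2+k_m}{u_m}.\tag{5}$$
*Finally, $U_m$ is distributed as a sum of independent Bernoulli variables.*

*Proof.* By (1), $U_m$ decreases by one with conditional probability $p_mU_m$. This gives the mean and the martingale property.

Since $p_{l+2}\le h(l+1)-h(l)\le p_l$, we have $0\le\sum_{l<m}p_l-h(m)\le2/N$. The inequality $p\le-\ln(1-p)\le p+p^2$, valid for $0\le p\le 1/2$, yields (3).

The same transition rule gives
$$\mathbb E(U_m)_2=N(N-1)\prod_{l<m}(1-2p_l)=u_m^2\Big(1-\frac1N\Big)\prod_{l<m}\Big(1-\frac{p_l^2}{(1-p_l)^2}\Big).$$
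The last product lies between $1-4L_m/N$ and $1$, which proves (4).

The conditional mean of $1/(U_{m+1}+1)$ is at most $(1+p_m)/(U_m+1)$. Hence $\mathbb E[1/(U_m+1)]\le N/((N+1)u_m)$. Both parts of (5) follow, the second by expanding $K_m^2=((N+1)-(U_m+1))^2$.

For the last assertion we use Harper's method [9]. The polynomials $G_m(z)=\mathbb Ez^{U_m}$ satisfy $G_1=z^{N-1}$ and, for $z<1$,
$$G_{m+1}=G_m+p_m(1-z)G_m'=p_m(1-z)^{1+1/p_m}\big[(1-z)^{-1/p_m}G_m\big]'.$$
Suppose that $G_m$ has degree $N-1$ and all its roots in $(-\infty,0]$. The function in brackets tends to zero at $-\infty$, because $1/p_m\ge N$. By Rolle's theorem $G_{m+1}$ has $N-1$ roots in $(-\infty,0]$, counted with multiplicity. By induction, each $G_m$ is a product of Bernoulli generating functions. ∎

We turn to the repetitions. Put $q_i=(\gamma+i)/(N\gamma+i)$, so that $q=q_1\le q_i\le iq$, and put $\nu=\min(M,1/q)$.

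**Proposition 4.2.** *We have $\mathbb EQ_r=q_1\cdots q_{r-1}$ for $2\le r\le M$, and $k\ge\nu/2$. Let $r,\ell$ be integers with $2\le r\le2\ell\le6$. If $f$ is nondecreasing, vanishes on $\{0,\dots,r-1\}$ and satisfies $f(n)\le n^\ell$, then*
$$\operatorname{Var}\sum_jf(n_j)\le \frac Cq\big[(Mq)^r+(Mq)^{2\ell}\big].\tag{6}$$
*In particular, for $M\ge3$,*
$$\operatorname{Var}Q_2\le Cq\,\nu^{-2},\qquad \operatorname{Var}Q_3\le Cq^2\nu^{-3}.\tag{7}$$

*Proof.* By (1) and exchangeability, $r$ given starts share a basin with probability $q_1\cdots q_{r-1}$. Since $\mathbf 1_{n\ge1}\ge n-(n)_2/2$, we have $k_m\ge m-(m)_2\,q/2$. Taking $m=\lceil\nu\rceil$ gives $k\ge\nu/2$.

Given $n_1$, the count $n_2$ is distributed as the count of one basin among $N-1$ after $M-n_1$ starts. Thus $\mathbb E[f(n_2)\mid n_1]$ is nonincreasing in $n_1$, and $\operatorname{Cov}(f(n_1),f(n_2))\le0$. This is an instance of negative association [12]. The variance in (6) is therefore at most $\mathbb E\sum_jf(n_j)^2$. Since $f(n)^2\le C((n)_r+(n)_{2\ell})$, we obtain (6). The choice $f(n)=(n)_r$, $\ell=r$ gives (7). ∎

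## 5. Inverse problem

### 5.1. Analysis of the splitting time

An ideal splitting time halves $h(M)$. The following deterministic bounds measure the effect of replacing $\tau$ by $\hat\tau$.

**Proposition 5.1.** *Let $\Delta=\hat\tau-\tau$. If $Q_2\ge q/2$, then*
$$|\Delta|\le C\Big(\frac{|Q_3-qq_2|}q+|Q_2-q|+q^2+K_M^{-2}\Big).\tag{8}$$
*For $x>0$, the number $z=\varphi(x)/(1+\tau\varphi(x))$ satisfies*
$$z\le x,\qquad \tau z\le1,\qquad gz\le h(x),\qquad qz\le1+h(x).\tag{9}$$
*Moreover,*
$$h(x)-2h(\varphi(x))=g\Delta z^2\big(1+O(|\Delta|z)\big)\qquad\text{if }|\Delta|z\le\tfrac12,\tag{10}$$
$$|h(x)-2h(\varphi(x))|\le\gamma\,|\ln(\hat\tau/\tau)|\qquad\text{if }\gamma<\infty.\tag{11}$$

*Proof.* Let $\tilde\tau=Q_3/Q_2-Q_2$. From $q_2=(q+\tau)/(1+\tau)$ we get, when $Q_2>0$,
$$\tilde\tau-\tau=\frac{(Q_3-qq_2)-q_2(Q_2-q)}{Q_2}-(Q_2-q)-\tau q_2.\tag{12}$$
Since $\tau\ge0$, we also have $|\Delta|\le|\tilde\tau-\tau|+K_M^{-2}$. This proves (8).

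The first two inequalities in (9) are immediate. The third holds because the integrand defining $h$ is nonincreasing, and the fourth is the sum of the second and third.

Finally, $2\varphi(x)+\hat\tau\varphi(x)^2=x$, so that
$$h(x)-2h(\varphi(x))=\gamma\ln(1+\tau\Delta z^2).$$
For $\gamma=\infty$ the right-hand side is $g\Delta z^2$. Now (10) follows from $\gamma\tau=g$ and $|\tau\Delta z^2|\le|\Delta|z$. For (11), note that $1+\tau\Delta z^2$ is a convex combination of $1$ and $\hat\tau/\tau$. ∎

### 5.2. Accuracy of the estimator

**Proposition 5.2.** *There is an absolute constant $C$ such that, under $H^\gamma$, for all $N\ge2$, $M\ge3$, $\gamma\in(0,\infty]$ and $t>0$,*
$$\mathbb P\Big(|\hat N-N|>t\sqrt u\,(N/k)^{3/2}\Big)\le C\Big(\frac1{t^2}+\frac N{k^{3/2}}\Big).$$

*Proof.* We may assume that $R$ exceeds a large absolute constant. Say that an event is *likely* if its complement has probability at most $C/t^2$. It suffices to show, for $1\le t\le\sqrt R$, that $|\hat N-N|\le Ct\sigma$ is likely. In this range $N$ is large, and
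$$t^2\le R\le\sqrt k,\qquad N^{2/3}\le k\le \min(M,N).$$
Let $x=M$ if $h(M)\le4\ln N$. Otherwise define $x<M$ by $h(x)=4\ln N$. Put
$$\eta=\frac{t\sqrt k}N\,(1+h(x))^2\le CN^{-1/4}\ln^2N.$$

*Step 1. It is likely that $|h(x)-2h(\varphi(x))|\le C\eta$.*

Suppose first that $\nu\ge t^2\ln^3N$. By (4), (7) and Chebyshev's inequality, it is likely that
$$|Q_2-q|\le t\sqrt q/\nu,\qquad |Q_3-qq_2|\le tq\nu^{-3/2},\qquad K_M\ge k/2\ge\nu/4.$$
We have
$$\nu^2q=\min(M^2q,1/q)\ge\min(k^2/N,\nu)\ge t^2\min(\sqrt k,\ln^3N).$$
Hence $Q_2\ge q/2$ on this event. As $q\le1/\nu$, inequality (8) gives $|\Delta|\le Ct\nu^{-3/2}$. By (9), $z\le\nu(1+h(x))$, so $|\Delta|z\le C(\ln N)^{-1/2}\le1/2$. Then (10) gives the bound $Ct\sqrt\nu\,(1+h(x))^2/N\le C\eta$.

Suppose now that $\nu<t^2\ln^3N$. Then $\nu<\sqrt k\ln^3N<k/2$, so $\nu=1/q$ and $q>2/N$. It follows that $\tau\ge q/2>1/N$ and $\gamma=g/\tau\le2\nu/N$. Both $\tau$ and $\hat\tau$ lie in $[N^{-2},1]$. Therefore (11) gives the bound
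$$\frac{4\nu\ln N}N\le\frac{4tk^{1/4}\ln^4N}N\le\eta.$$

*Step 2. The case $h(M)>4\ln N$.*

The function $\varphi$ is increasing and $h'\le1/N$. By Step 1, it is likely that $\hat m\ge m_0$, where $m_0$ is the least integer with $h(m_0)\ge2\ln N-1$. By (3), $\mathbb P(U_{m_0}>0)\le u_{m_0}\le e/N$. So it is likely that $K_{\hat m}=K_M=N$, in which case $\hat N=N$.

*Step 3. The case $h(M)\le4\ln N$.*

Let $v=\sqrt{Nu}$, so that $\ln(v/u_m)=L_m-L_M/2$. By Step 1 and (3), it is likely that $\hat m$ belongs to the deterministic set
$$\{m\le M:\ |\ln(v/u_m)|\le C\eta\}.$$
Apply Chebyshev's inequality and (4) at the smallest and largest elements of this set, and at $M$. Since $U_m$ is monotone, it is likely that $e_1=U_{\hat m}-v$ and $e_2=U_M-u$ satisfy
$$|e_1|\le Cv\eta+Ct\sqrt{vk/N}\le Ct\sqrt{vk/N},\qquad |e_2|\le t\sqrt{uk/N}.\tag{13}$$
Here we used
$$v\eta=t\sqrt{vk/N}\;e^{-L_M/4}(1+h(M))^2\qquad\text{and}\qquad L_M\ge h(M).$$

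Formula (2) can be rewritten as
$$\hat N-N=\frac{U_{\hat m}^2-NU_M}{N-2U_{\hat m}+U_M}=\frac{2ve_1+e_1^2-Ne_2}{(\sqrt N-\sqrt u)^2-2e_1+e_2},\tag{14}$$
provided the denominator is positive. We have $(\sqrt N-\sqrt u)^2\ge k^2/(4N)=R\sqrt k/4$, whereas $|e_1|+|e_2|\le C\sqrt{Rk}$. The denominator is thus at least $k^2/(8N)$.

By (13), $v\le N$ and $t\sqrt k\le N$, each term of the numerator is at most $Ctv\sqrt k$ in absolute value. Consequently $|\hat N-N|\le CtvNk^{-3/2}=Ct\sigma$. ∎

### 5.3. Lower bound

We now show that extra optima can be concealed by a change of shape. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence between laws of the observed partition.

**Proposition 5.3.** *For all $N\ge2$, $M\ge3$, $\gamma\in(0,\infty]$ and every integer $d\ge1$, there exists $\gamma'\in(0,\infty]$ such that*
$$\mathrm{KL}\big(\mathbb P_{N,\gamma}\,\|\,\mathbb P_{N+d,\gamma'}\big)\le36\,d^2/\sigma^2.$$
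*If $k<N/4$, this divergence is also at most $48R^2$, however large $d$ is.*

*Proof.* Write $\mathbb P'=\mathbb P_{N+d,\gamma'}$. After $m\ge1$ starts, the next start finds a new optimum with $\mathbb P$-probability $\pi_0=p_mU_m$. It returns to a detected optimum $j$ with the probability $\pi_j$ given by (1).

Let $b_0,b_j$ be positive numbers proportional to the corresponding probabilities under $\mathbb P'$. From $\ln y\le y-1$, the divergence of this step is
$$\sum_i\pi_i\ln\frac{\pi_i}{b_i}+\ln\sum_ib_i\le\sum_i\frac{(\pi_i-b_i)^2}{b_i}.$$
By the chain rule, $\mathrm{KL}\le I_0+I_1$. Here $I_0$ is the expected sum, over $1\le m<M$, of the terms with $i=0$ on the right, and $I_1$ is that of the other terms.

We shall use two elementary facts:
$$\sum_{m<M}\frac{p_m}{u_m}\le\sum_{m=0}^{M-1}\Big(\frac1{u_{m+1}}-\frac1{u_m}\Big)=\frac k{Nu},\tag{15}$$
$$\mathbb E\sum_{m<M}\ \sum_{j\text{ detected}}\pi_jF(n_j(m))=\mathbb E\sum_j\sum_{l=1}^{n_j-1}F(l).\tag{16}$$
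The second holds for any function $F$, since basin $j$ passes once from $l$ to $l+1$ hits for each $l<n_j$.

*Case A: $Mq\le1$.* We keep the probability $q$ of a pair collision unchanged, as in [17]. Let $w=\gamma/(1+\gamma)$ and $\varepsilon=d/(N+d-1)$, and define $\gamma'$ by $\gamma'/(1+\gamma')=(1-\varepsilon)w$.

Multiplying the weights $\gamma'(U_m+d)$ and $\gamma'+n_j(m)$ by $(1+\gamma)/((1+\gamma')(N\gamma+m))$ gives
$$b_0=p_m\big(U_m+\varepsilon(K_m-1)\big),\qquad b_j=\pi_j\big(1+\varepsilon\,\omega(n_j(m))\big),\tag{17}$$
where $\omega(l)=\gamma(l-1)/(\gamma+l)\le w(l-1)$.

We have $b_0\ge p_m(U_m+1)/2$. This is clear if $U_m\ge1$, and follows from $\varepsilon(N-1)\ge1/2$ if $U_m=0$. By (5) and (15),
$$I_0\le2\varepsilon^2\sum_{m<M}p_m\,\mathbb E\frac{K_m^2}{U_m+1}\le\frac{4\varepsilon^2k^3}{Nu}.\tag{18}$$
By (16), $wq=g\le1/N$ and $M=\nu\le2k$,
$$I_1\le\frac{\varepsilon^2w^2}3\,\mathbb ES_3\le\frac{2\varepsilon^2M^3}{3N^2}\le\frac{16\,\varepsilon^2k^3}{3N^2}.\tag{19}$$

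*Case B: $Mq>1$ and $\gamma\le1$.* We keep $N\gamma$ unchanged, by taking $\varepsilon=d/(N+d)$ and $\gamma'=(1-\varepsilon)\gamma$. We can then choose
$$b_0=p_m(U_m+\varepsilon K_m),\qquad b_j=\pi_j\Big(1-\frac{\varepsilon\gamma}{\gamma+n_j(m)}\Big).$$
Since $\varepsilon N\ge1/2$, the bound (18) still holds. Also $(\pi_j-b_j)^2/b_j\le\pi_j\varepsilon^2\gamma^2/n_j(m)^2$, so (16) gives $I_1\le2\varepsilon^2\gamma^2k$. As $k\ge1/(2q)\ge N\gamma/4$, we get $I_1\le32\varepsilon^2k^3/N^2$.

In Cases A and B we have thus shown that $\mathrm{KL}\le36\varepsilon^2k^3/(Nu)$, with $\varepsilon\le\min(1,d/N)$. Both assertions follow.

*Case C: $Mq>1$ and $\gamma>1$.* Here $k\ge1/(2q)\ge N/4$, so only the first assertion is at stake. Take $\gamma'=\gamma$, $b_0=p_m(U_m+d)$ and $b_j=\pi_j$. Then $I_1=0$, and (5) and (15) give
$$\mathrm{KL}\big(\mathbb P_{N,\gamma}\,\|\,\mathbb P_{N+d,\gamma}\big)\le\frac{d^2k}{Nu}.\tag{20}$$
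This inequality holds for all parameters. When $k\ge N/4$, its right-hand side is at most $16d^2/\sigma^2$. ∎

**Corollary 5.4.** *1. Suppose that $12\le\sigma\le N$, and let $N'=N+\lfloor\sigma/12\rfloor$. There is $\gamma'$ such that every estimator has an error of at least $\sigma/48$ with probability at least $0.3$, under $\mathbb P_{N,\gamma}$ or under $\mathbb P_{N',\gamma'}$. The value $\sigma'$ attached to $(N',\gamma',M)$ satisfies $\sigma'\le C\sigma$.*

*2. Let $N\to\infty$. If $k/N^{2/3}\to\infty$, then $\hat N/N\to1$ in probability. If $k=O(N^{2/3})$, then for any integers $N'\ge2N$ there are shapes $\gamma'$ such that no estimator has vanishing relative error in probability under both $\mathbb P_{N,\gamma}$ and $\mathbb P_{N',\gamma'}$.*

*Proof.* 1. Take $d=\lfloor\sigma/12\rfloor\ge\sigma/24$ in Proposition 5.3. Then $\mathrm{KL}\le1/4$, and by Pinsker's inequality the total variation distance is below $0.36$. No number is at distance less than $d/2$ from both $N$ and $N'$. The two error probabilities therefore sum to at least $0.64$.

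To compare $\sigma'$ with $\sigma$, consider the events that $K_M$ is within two standard deviations of its mean, computed for each of the two laws. Their $\mathbb P$-probabilities are at least $0.75$ and $0.39$, so they intersect. By (4),
$$|k-k'|\le2\sqrt{\min(k,u)}+2\sqrt{\min(k',u')}.$$
Hence $\sqrt k\le\sqrt{k'}+2\le3\sqrt{k'}$ and $u'\le u+d+2\sqrt u+2\sqrt{u'}$.

Moreover $1\le d\le u$. This is clear if $u\ge N/2$, and otherwise $d\le\sigma^2/144\le 8u/144$. Thus $u'\le Cu$. Since $N'\le2N$, we get $\sigma'\le C\sigma$.

2. The first statement follows from Proposition 5.2 and $\sigma\le N/R$. For the second, Proposition 5.3 gives $\mathrm{KL}=O(1)$. Every event $A$ satisfies
$$\mathbb P(A)\ln\frac1{\mathbb P'(A)}\le\mathrm{KL}+\ln2.$$
So $\mathbb P'(A)\to0$ implies $\mathbb P(A)\to0$, that is, $\mathbb P$ is contiguous to $\mathbb P'$. An estimator equivalent to $N'$ under $\mathbb P'$ is then also equivalent to $N'$ under $\mathbb P$. ∎

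### 5.4. Exact constants

Let $\Phi$ be the standard normal distribution function.

**Proposition 5.5.** *Assume that $R\to\infty$ and that one of the following holds.*

- *Sparse regime: $Mq\to0$. Set $s^2=6\,\dfrac{\gamma+2}{\gamma+1}\,\dfrac{N^4}{M^3}$.*
- *Saturated regime: $u\to\infty$ and $u/N\to0$. Set $s^2=u$.*

*1. For every $y>0$, $\limsup\mathbb P(|\hat N-N|>ys)\le2\Phi(-y)$. The ratio $(\hat N-N)/s$ is asymptotically standard normal in the saturated regime, and also in the sparse regime if $\gamma=o(R)$.*

*2. There are shapes $\gamma_d$, with $\gamma_0=\gamma$, such that every sequence of estimators $\tilde N$ satisfies, for $y>0$,*
$$\lim_{A\to\infty}\liminf\ \max_{0\le d\le As}\mathbb P_{N+d,\gamma_d}\big(|\tilde N-N-d|>ys\big)\ge2\Phi(-y).$$
*For $d=O(s)$, the parameters $(N+d,\gamma_d,M)$ stay in the same regime with an equivalent value of $s$. Hence $\hat N$ attains this bound.*

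*Proof.* Fix $c>0$ and let $d=\lfloor cs\rfloor$. Take $\gamma_d$ from Case A above in the sparse regime, and $\gamma_d=\gamma$ in the saturated regime. Let $\mathbb P'=\mathbb P_{N+d,\gamma_d}$, and let $\Lambda$ be the log-likelihood ratio of $\mathbb P'$ to $\mathbb P$ for the observed partition.

*Step 1. A central limit theorem in the sparse regime.*

Here $M=o(N)$, $k\sim M$, $\tau\to0$ and $g\sim1/N$. Put $\lambda=M^3qq_2/6\ge R^2/6$, and let $T$ be the number of basins with $n_j\ge3$. Proposition 4.2, applied to $f(n)=\binom n3-\mathbf 1_{n\ge3}\le (n)_4$, shows that $S_3/6-T$ has mean and variance $O(M^4q^3)=o(\lambda)$. In particular $\mathbb ET\sim\lambda$.

Let $\beta_2(m)$ count the basins with exactly two hits after $m$ starts. The next start contributes one to $T$ with conditional probability
$$\xi_m=\beta_2(m)\,\frac{\gamma+2}{N\gamma+m}\le Mq.$$
Writing $\mathbf 1_{n=2}=\mathbf 1_{n\ge2}-\mathbf 1_{n\ge3}$, we see from (6) that $\beta_2(m)$ has standard deviation $O(M\sqrt q)$. So $\sum_{m<M}\xi_m$ has mean $\mathbb ET$ and standard deviation $O(M^2q^{3/2})=o(\sqrt\lambda)$.

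The martingale with final value $T-\sum\xi_m$ has increments bounded by one, and its conditional variances sum to $\lambda(1+o_P(1))$. By the martingale central limit theorem [8, Corollary 3.1],
$$W:=\frac{S_3-\mathbb ES_3}{6\sqrt\lambda}=\frac{T-\mathbb ET}{\sqrt\lambda}+o_P(1)$$
is asymptotically standard normal.

*Step 2. The estimator in the sparse regime.*

By (7), $Q_2-q=O_P(\sqrt q/M)$, which is both $o_P(q)$ and $o_P(M^{-3/2})$. Since $q_2/q\sim(\gamma+2)/(\gamma+1)$, identity (12) gives
$$N^2(\tilde\tau-\tau)=s\,(W+o_P(1)).$$
Therefore $N^2|\Delta|\le s(|W|+o_P(1))$. If $\gamma=o(R)$, then $\tau M^{3/2}\to\infty$, and $\hat\tau=\tilde\tau$ with probability tending to one.

In all cases $\Delta=O_P(M^{-3/2})$, and $z=(1+o_P(1))M/2$ for $x=M$. Since $v\sim N$, (3) and (10) yield
$$u_{\hat m}-v=\Delta M^2/8+o_P(\sqrt M).$$
By (6) with $f(n)=(n-1)_+$, we have $\operatorname{Var}K_M=O(M^2q)=o(M)$. Doob's inequality for $U_m/u_m$ then gives $\max_{m\le M}|U_m-u_m|=o_P(\sqrt M)$.

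In (14) we thus have $e_1=\Delta M^2/8+o_P(\sqrt M)$ and $e_2=o_P(\sqrt M)$, and the denominator is $(1+o_P(1))M^2/(4N)$. Hence $\hat N-N=N^2\Delta+o_P(s)$, which proves the first point.

*Step 3. The likelihood ratio in the sparse regime.*

We have $\varepsilon\sim cs/N\asymp NM^{-3/2}\to0$. The alternative has the same $q$, and $(\gamma+2)/(\gamma+1)=2-w$ changes by at most $\varepsilon$. So the alternative is sparse, with an equivalent $s$, and this remains true for any $d=O(s)$.

The sum of the weights (17) is deterministic. Up to an additive constant, $\Lambda$ therefore equals $F(K_M)+\sum_jf(n_j)$, where
$$F(K)=\sum_{i=1}^{K-1}\ln\Big(1+\varepsilon\frac{i-1}{N-i}\Big),\qquad f(n)=\sum_{l=2}^{n-1}\ln(1+\varepsilon\omega(l)).$$
The increments of $F$ on $\{1,\dots,M\}$ are at most $2\varepsilon M/N$, so $\operatorname{Var}F(K_M)=O(Mq)\to0$. Next,
$$f(3)^2\lambda\sim c^2\Big(\frac{N\gamma}{N\gamma+2}\Big)^2\to c^2.$$
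The function $f(n)-f(3)\mathbf 1_{n\ge3}$ is nondecreasing, vanishes for $n<4$, and is at most $Cf(3)n^2$. By (6), its sum over the basins has variance $o(1)$.

Thus $\Lambda=cW+o_P(1)$ up to a deterministic constant. The bound (6) depends only on $M$ and $q$, so the same estimates show that $\Lambda$ has bounded variance under $\mathbb P'$.

*Step 4. The saturated regime.*

By (4), $\operatorname{Var}U_M\sim u$. Since $U_M$ is a sum of independent Bernoulli variables, $W:=(u-U_M)/\sqrt u$ is asymptotically standard normal.

As $h(M)\le L_M\le\ln N$, inequality (13) applies and gives $e_1=O_P(\sqrt v)$. The denominator in (14) is $N(1+o_P(1))$, and $v^{3/2}/N=o(\sqrt u)$. Hence $\hat N-N=\sqrt u\,(W+o_P(1))$, which proves the first point.

On $\{K_M\le N\}$, the rule (1) gives
$$\Lambda=\text{const}-\sum_{i=1}^d\ln(N-K_M+i).$$
Up to a deterministic constant this equals $cW+o(1)$, uniformly for bounded $W=(K_M-k)/\sqrt u$.

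Under $\mathbb P'$ each $p_l$ is multiplied by a factor in $[N/(N+d),1]$. So $L'_M=L_M(1+O(d/N))$ and
$$u'=u\big(1+O(d(1+L_M)/N)\big)=u+o(\sqrt u).$$
This holds for any $d=O(s)$. The alternative is therefore saturated with an equivalent $s$, and by (4) the variable $W$ is tight under $\mathbb P'$.

*Step 5. Conclusion.*

In both regimes there are deterministic $\kappa,\kappa'$ such that $\Lambda=cW+\kappa+o_P(1)$ under $\mathbb P$, and $\Lambda-\kappa'$ is tight under $\mathbb P'$.

The divergence is bounded, by (18)–(20). Hence $\mathbb P$ is contiguous to $\mathbb P'$, and both $\Lambda$ and $\Lambda-\kappa'$ are tight under $\mathbb P$. It follows that $\kappa$ and $\kappa'$ are bounded, so $\Lambda$ is tight under $\mathbb P'$. The identity
$$\mathbb E[e^\Lambda;\,|\Lambda|\le B]=\mathbb P'(|\Lambda|\le B),$$
in the limit along a subsequence and then as $B\to\infty$, shows that each limit point $\kappa_0$ of $\kappa$ satisfies $e^{\kappa_0+c^2/2}=1$. Thus
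$$\Lambda=cW-c^2/2+o_P(1).$$

The experiments indexed by $c\in[0,A]$ therefore converge to the observation of one normal variable with mean $c$ and variance one. By the Hájek–Le Cam asymptotic minimax theorem [15], the lower limit of the maximal probability of an error larger than $y$ in estimating $c$ is at least its minimax value in that normal experiment. By translation invariance, this value tends to $2\Phi(-y)$ as $A\to\infty$. Apply this to $(\tilde N-N)/s$. The rounding of $cs$ is harmless because $s\to\infty$ and $\Phi$ is continuous. ∎

## 6. Applications

### 6.1. Sample sizes

Let $N\to\infty$. By (3), the consistency condition $k\gg N^{2/3}$ is equivalent to
$$N^{1/3}\,\gamma\ln\Big(1+\frac M{N\gamma+1}\Big)\to\infty.$$
If $\gamma N^{1/3}$ is bounded away from zero, this means $M\gg N^{2/3}$. If $\gamma=N^{-b}$ with a fixed $b>1/3$, it means $\ln M\gg N^{b-1/3}$. The cost of estimating $N$ thus changes from sublinear to superpolynomial at $b=1/3$.

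For fixed $\gamma<\infty$, with constants depending on $\gamma$,
$$\sigma\asymp\frac{N^2}{M^{3/2}}\quad(M\le N),\qquad\qquad \sigma\asymp\sqrt N\Big(\frac NM\Big)^{\gamma/2}\quad(N\le M\le N^{1+1/\gamma}).$$

The lower bound also explains an experiment in [7, Figure 6], with $N=10^5$ equal basins and $M=500$. The estimate there is good when the right shape is supplied, but the test for the shape is not significant. For these values (18) and (19) give $\mathrm{KL}<0.06$. Every larger number of optima, with a suitable shape, thus produces data within total variation distance $0.18$ of the true law.

### 6.2. A stopping rule

Write $\hat N_M$ for the estimator computed from the first $M$ starts. For $\delta>0$ define
$$M_*=\min\{M\ge3:\ \hat N_M-K_M\le\delta\}.$$

**Proposition 6.1.** *Fix $\delta>0$. Under $H^\gamma$, if $N\to\infty$ and $N\gamma\to\infty$, then $u_{M_*}\to\delta$ in probability and*
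$$\mathbb P(K_{M_*}=N)\to e^{-\delta}.$$
*In particular, $M_*=(1+o_P(1))\,\gamma N(N/\delta)^{1/\gamma}$ for fixed $\gamma<\infty$, and $M_*=N\ln(N/\delta)+o_P(N)$ for $\gamma=\infty$.*

*Proof.* The assumptions mean that $q\to0$. Let $M_1=\lceil q^{-5/6}\rceil$, and let $M_2$ be the first index with $u_m\le\delta/2$. For $M\le M_2$ we have $u_M\ge\delta/4$, and so $h(M)=O(\ln N)$.

As functions of $M$, the $Q_r$ are U-statistics of an exchangeable sequence, hence reversed martingales. Doob's inequalities and (7) give
$$\sup_{M\ge2}Q_2=O_P(q),\quad \sup_{M\ge M_1}|Q_2-q|=O_P(q^{4/3}),\quad \sup_{M\ge M_1}|Q_3-qq_2|=O_P(q^{9/4}).\tag{21}$$

*Step 1. The rule does not stop by time $M_1$.*

With probability tending to one, $MQ_2\le1/2$ for all $3\le M\le M_1$. Then $M-K_M\le M^2Q_2/2\le M/4$. Since $K_{\hat m}\le M/2$, we get
$$K_M-K_{\hat m}\ge M/4,\qquad 2K_{\hat m}-K_M\le M^2Q_2/2.$$
So $\hat N_M-K_M\ge1/(8Q_2)$, which tends to infinity in probability, uniformly in $M$. We also obtain $K_{M_1}\ge3M_1/4$.

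*Step 2. Uniformly for $M_1\le M\le M_2$,*
$$L_{\hat m}=L_M/2+o_P(1)\min(1,L_M).\tag{22}$$

By (8) and (21), $\Delta=O_P(q^{5/4})$ uniformly. Take $x=M$ in (9). If $\gamma\le1$, then $z\le1/\tau\le2/q$ and $gz\le\min(1,h(M))$. If $\gamma>1$, then $q\le2/N$, $qz=O(\ln N)$ and $gz=O(\ln N)\min(1,h(M))$.

In both cases $|\Delta|z=o_P(1)$ and $g|\Delta|z^2=o_P(1)\min(1,h(M))$, so (10) applies. The errors due to (3) and to rounding are $o(\min(1,L_M))$, because $NL_M\ge k_M\ge M_1/2$. This proves (22).

*Step 3. Uniform behavior of the estimator.*

Consider first the $M\ge M_1$ with $L_M\le1$. By (4) and Doob's inequality for $U_m/u_m$, the maximum of $|K_m-k_m|$ over $\{m:L_m\le1,\ k_m\le2^i\}$ has second moment at most $C2^i$. A union bound over dyadic ranges shows that $K_m/k_m\to1$ in probability, uniformly on $\{m:L_m\le1,\ k_m\ge M_1/6\}$.

By (22), with probability tending to one this set contains all the corresponding $\hat m$, and
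$$\frac{K_{\hat m}}{K_M}=\frac{1+o_P(1)}{1+e^{-L_M/2}}\le\frac23.$$
Then $\hat N_M-K_M\ge K_M/9\to\infty$, and the rule does not stop.

Consider next the $M\le M_2$ with $L_M>1$, and put $\rho=\sqrt{u_M/N}\le e^{-1/2}$. By Doob's inequality, $U_m/u_m\to1$ in probability, uniformly on $\{m:u_m\ge N^{1/3}\}$. For later indices, $U_m=O_P(N^{1/3})$ by monotonicity. Since $N\rho\ge\sqrt{N\delta}/2$, (22) gives
$$U_{\hat m}=N\rho\,(1+o_P(1)),\qquad U_M=N\rho^2+o_P(N\rho).$$
Consequently, uniformly in these $M$,
$$\hat N_M-K_M=\frac{(U_{\hat m}-U_M)^2}{N-2U_{\hat m}+U_M}=(1+o_P(1))\,u_M.$$

*Step 4. Conclusion.*

Fix $0<\epsilon<\delta/2$. Let $m_-$ and $m_+$ be the first indices at which $u_m\le\delta+\epsilon$ and $u_m\le\delta-\epsilon$, respectively. By Steps 1 and 3, $m_-\le M_*\le m_+$ with probability tending to one. Since $1-1/N\le u_{m+1}/u_m\le1$, we have $u_{m_\mp}\to\delta\pm\epsilon$.

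At these two indices, the Bernoulli parameters of Proposition 4.1 have sum $u_m$. The sum of their squares is $u_m-\operatorname{Var}U_m$, which tends to zero by (4). Hence $\mathbb P(U_{m_\mp}=0)\to e^{-(\delta\pm\epsilon)}$. Letting $\epsilon\to0$ proves both limits. The expressions for $M_*$ follow from (3). ∎

This sample size cannot be reduced, in the following sense. Proposition 4.1 gives $\mathbb P(U_m=0)\le e^{-u_m}$. If $\liminf u_m>\delta$, a rule that uses at most $m$ starts with probability tending to one has a success probability whose upper limit is below $e^{-\delta}$. This holds even if the rule knows $N$ and $\gamma$.

### 6.3. Discussion

Under $H^\gamma$, the number of distinct optima found determines the order of accuracy with which $N$ can be estimated. About $N^{2/3}$ of them are needed whatever the shape, although the number of starts required to find them varies enormously. The two-parameter Gamma family suggested in [7, Section 6.3] is also covered, since its scale parameter cancels when the sizes are normalized.

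The results have three limitations. First, the upper bounds rely on $H^\gamma$ and average over the basin sizes, so they are not guarantees for an arbitrary fixed landscape. Second, the lower bounds concern methods that only use the pattern of repetitions; fitness values or positions of the optima may carry more information. Third, we have not optimized the constant in Proposition 5.2, and outside the two regimes of Proposition 5.5 we determine only the order of the minimax error. Finding one explicit estimator with the exact constant in every regime is left open.
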